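# When Is the Naive Realisation-Level Privacy Filter Private?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive realisation-level filter admits a release whenever the conditional probability that it takes the accumulated privacy loss above $\epsilon$ is at most $\delta$. It never adds up these risks, and Taylor, Vippathalla and Coon discarded it because erasure mechanisms defeat it. We ask what it guarantees for Gaussian noise. For adaptive counting queries at a fixed noise level, it is $(\epsilon,\delta)$-differentially private for all $\delta\le0.05$, however long it runs. For arbitrary adaptive Gaussian mechanisms, its worst-case additive parameter is $(c(\epsilon)+o(1))\delta$ with $c$ explicit. For small $\delta$ it is therefore valid below $\epsilon^*\approx0.867$ and invalid above. Gaussian noise is critical: for noise density proportional to $e^{-|u|^p/p}$ and small $\delta$, the filter is valid if $1<p<2$ and invalid if $p>2$. We also characterise the classes of symmetric mechanisms that defeat it. For a repeated Gaussian count, it needs at most half the safety margin of the filter proposed in its place, and on two databases it permits an asymptotically optimal number of releases.

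## I. Introduction

A data handler who answers adaptively chosen queries needs a rule for when to stop. Under differential privacy (DP), such a rule is called a privacy filter [3]. Most filters work at the mechanism level, charging each release according to its privacy parameters [3]–[5]. For Gaussian mechanisms, the best of these is the Gaussian DP (GDP) filter [6], [7], which matches exact non-adaptive composition. Its analogue for general mechanisms can fail [8], [9].

Realisation-level filters instead track the privacy loss that has actually occurred. Pan [10] gave such a filter for pure local DP, but it admits no informative Gaussian release. Taylor, Vippathalla and Coon [1] considered the obvious relaxation, the *naive filter*, which continues as long as the next release has probability at most $\delta$ of taking the loss above $\epsilon$. They showed that repeated erasure mechanisms reveal the database through this filter with probability one. They then designed a valid look-ahead filter, which needs a horizon $N$ and a wider safety margin. Their later work [2] gives a broader impossibility result for deterministic filters that remember only the accumulated loss and must handle every mechanism.

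These negative results do not say what happens for Gaussian noise, the case simulated in [1]. One would expect failure there too. A union bound over $N$ rounds gives only $N\delta$, and we shall see that an analyst can drive the Gaussian loss above $\epsilon$ with probability more than one half.

We show that the naive filter is nevertheless private for Gaussian noise, with no dependence on the number of rounds (Theorem 1). Its worst case is governed by

$$c(\epsilon):=\frac{2}{1+e^{-\epsilon}}\int_0^\epsilon\frac{1-e^{-s}}{s}\,ds .$$

We find the exact asymptotic guarantee for generalised Gaussian noise of every exponent $p>1$ (Theorem 2), and identify the feature of erasures that causes outright failure (Theorem 3). We then compare the utility of the naive filter with that of the GDP filter, the look-ahead filter and the best possible filter.

## II. Privacy Filtering

We use the model of [1]. In round $i$, an analyst chooses a request $R_i$ as a randomised function of earlier requests and outputs. If it is admitted, she receives $Y_i\sim P_x(\cdot\mid R^i,Y^{i-1})$, where $x$ is the database. For neighbours $x\sim x'$, the privacy losses are

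$$L_i(x,x'):=\log\frac{P_x(Y_i\mid R^i,Y^{i-1})}{P_{x'}(Y_i\mid R^i,Y^{i-1})},\qquad L^{(i)}:=L_1+\dots+L_i .$$

Lower-case letters denote realised values. Throughout, $\epsilon>0$ and $0<\delta<1/2$.

**Definition 1 (Naive filter [1]).** The naive filter admits round $i$ if, for all ordered pairs $x\sim x'$,

$$P_x\big(L_i(x,x')>\epsilon-l^{(i-1)}(x,x')\mid r^i,y^{i-1}\big)\le\delta .\tag{1}$$

Otherwise it halts.

The analyst may also quit. Let $T$ be the number of releases. We take $T$ to be almost surely finite but place no bound on it, so our guarantees extend to infinite interactions by truncation. Stopping depends on the database only through the transcript. Hence $L^{(T)}$ is the log-likelihood ratio of the analyst's view $(R^T,Y^T)$.

**Definition 2 (True guarantee).** Let $\mathcal C$ be a class of pairs of distributions, closed under reversal. Then $\delta^*_{\mathcal C}(\epsilon,\delta)$ is the least $\gamma$ such that the view produced by (1) satisfies

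$$P_x(\mathcal S)\le e^\epsilon P_{x'}(\mathcal S)+\gamma\quad\text{for all } x\sim x' \text{ and measurable }\mathcal S .$$

This is required for every set of databases, every analyst, and all mechanisms whose conditional output laws on neighbours form pairs in $\mathcal C$. The filter is *valid* for $\mathcal C$ if $\delta^*_{\mathcal C}\le\delta$.

## III. Accounting for the Overshoot

The privacy proof in [1] bounds $P_x(L^{(T)}>\epsilon)$. We need to account for how far the loss exceeds $\epsilon$. For a pair $(P,Q)$ with loss $\Lambda=\log(dP/dQ)$, define the privacy profile [11] and its excess by

$$H(u):=\sup_{\mathcal S}\{P(\mathcal S)-e^uQ(\mathcal S)\}=\mathbb E_P(1-e^{u-\Lambda})_+,\qquad h(u):=H(u)-(1-e^u)_+\ge0 .$$

If $H^{\rm rev}$ is the profile of $(Q,P)$, taking complements gives

$$h(-u)=e^{-u}H^{\rm rev}(u),\qquad u\ge0 .\tag{2}$$

Fix $x\sim x'$. From now on, $H$ and $h$ refer to the two laws of the view, and $h_i$ to the two conditional laws of $Y_i$. Expectations are under $x$, and sums run over $1\le i\le T$. Put $\gamma:=H(\epsilon)$ and $D_i:=\epsilon-L^{(i-1)}$. Within one round we write $l$ for $l^{(i-1)}$ and $D$ for $\epsilon-l$. When proving upper bounds, we order the pair so that $H^{\rm rev}(\epsilon)\le\gamma$.

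Our first lemma is a discrete form of Tanaka's formula [14], with $h$ in the role of expected local time.

**Lemma 1.** For every measurable $g\ge0$,

$$\gamma=\mathbb E\sum_i h_i(D_i),\tag{3}$$

$$\int gh=\mathbb E\sum_i\int g(L^{(i-1)}+u)\,h_i(u)\,du .\tag{4}$$

*Proof.* In an admitted round, the conditional expected increment of $(1-e^{u-L^{(i)}})_+$ is $h_i(u-L^{(i-1)})\ge0$. Sum up to $\min(T,N)$ and let $N\to\infty$. Bounded and monotone convergence give $h(u)=\mathbb E\sum_i h_i(u-L^{(i-1)})$. Now set $u=\epsilon$, or integrate against $g$. ∎

The excess profile of $\epsilon$-randomised response vanishes outside $[-\epsilon,\epsilon]$, and on that interval equals

$$G_\epsilon(u):=\frac{e^\epsilon-e^u}{1+e^\epsilon}-(1-e^u)_+ .$$

Direct calculation gives

$$G_\epsilon(-u)=e^{-u}G_\epsilon(u),\qquad \int G_\epsilon=\epsilon\tanh\frac\epsilon2,\qquad 2\int_0^\epsilon\frac{G_\epsilon(u)}{\epsilon-u}\,du=c(\epsilon).\tag{5}$$

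Part (a) below is the known extremal property of randomised response [13].

**Lemma 2.** Let $|u|\le\epsilon$.

(a) If $H(\epsilon),H^{\rm rev}(\epsilon)\le\gamma$, then $h(u)\le G_\epsilon(u)+\gamma\frac{1+e^u}{1+e^\epsilon}$.

(b) If $|L^{(T)}|\ge\epsilon$ almost surely under both databases, then $h(u)\ge G_\epsilon(u)$.

*Proof.* The profile $H$ is convex in $e^u$, and (2) gives $H(-\epsilon)\le1-e^{-\epsilon}+\gamma e^{-\epsilon}$. The chord between $-\epsilon$ and $\epsilon$ yields (a).

For (b), let $\mathcal S=\{L^{(T)}>0\}$. Then $P_x(\mathcal S)\ge e^\epsilon P_{x'}(\mathcal S)$ and $P_{x'}(\mathcal S^c)\ge e^\epsilon P_x(\mathcal S^c)$. So $P_x(\mathcal S)-e^uP_{x'}(\mathcal S)$ is at least $\frac{e^\epsilon-e^u}{1+e^\epsilon}$ at $u=\pm\epsilon$. Both expressions are affine in $e^u$, so the inequality also holds in between. ∎

Our method is to compare (3) and (4) round by round. If each term of (3) is a small multiple of the matching term of (4), then $\gamma$ is a small multiple of $\int gh$. Lemma 2 controls this integral whatever the number of rounds.

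## IV. Privacy Guarantee

### A. Gaussian Mechanisms

Let $Y_i=r_i(x)+\sigma_iZ_i$, where $Z_i$ is standard Gaussian of any dimension, and $r_i,\sigma_i$ are chosen adaptively. Conditionally, $L_i\sim\mathcal N(\mu^2/2,\mu^2)$ with $\mu=\|r_i(x)-r_i(x')\|_2/\sigma_i$. Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail, and put $z:=\Phi^{-1}(1-\delta)$. Applied to both orders of the pair, (1) reads

$$|l|+\mu^2/2+\mu z\le\epsilon .\tag{6}$$

**Theorem 1.** The following hold for every $\epsilon>0$.

(a) Let $\delta\le0.05$. For adaptively chosen counting queries with any fixed noise level $\sigma$, the naive filter is $(\epsilon,\delta)$-DP.

(b) Let $\delta\le10^{-3}$. For arbitrary adaptive Gaussian mechanisms, it is $(\epsilon,\,1.45\,c(\epsilon)\,\delta)$-DP. In particular, it is valid for all $\epsilon\le0.6$.

*Proof.* Rounds with $\mu=0$ contribute nothing to (3). In any other admitted round, let $v=(D-\mu^2/2)/\mu\ge z$. The loss crosses $\epsilon$ with probability $q=\bar\Phi(v)\le\delta$. Given $Z>v$, the excess $Z-v$ of a standard normal $Z$ is stochastically dominated by an exponential variable of rate $v$. Hence

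$$h_i(D)=\mathbb E\big(1-e^{-\mu(Z-v)}\big)_+\le\frac{q\mu}{\mu+v}\le\frac{q\mu^2}{D}.\tag{7}$$

*(a)* Here $\mu\in\{0,1/\sigma\}$. By (6), a round with $\mu=1/\sigma$ is admitted only if $|l|\le\kappa_0$, where

$$\kappa_0:=\epsilon-\frac1{2\sigma^2}-\frac z\sigma .$$

Such a round takes the loss above $\kappa_0$ with probability $q'=\bar\Phi(v-z-\mu/2)$. This can happen only once, so the probabilities $q'$ have expected sum at most one. By log-concavity of $\bar\Phi$, the ratio $q/q'$ is largest at $v=z$. Thus (3) and (7) give

$$\gamma\le\frac{\delta}{\Phi(\mu/2)}\cdot\frac{\mu}{\mu+z}.$$

This is at most $\delta$ if $\mu\bar\Phi(\mu/2)\le z\Phi(\mu/2)$. The left side is at most $2\phi(0)<0.8$ by Mills' inequality, and the right side is at least $z/2>0.8$.

*(b)* Put $d=\delta^2\min(1,2\epsilon)$ and $g(u)=\mathbf 1_{\{|u|\le\epsilon\}}/(\epsilon-u+d)$. Since $\mu\le D/z$, (7) gives

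$$h_i(D)\le\frac{\delta\mu^2}{D+d}+\frac{qd}{z^2}.\tag{8}$$

The filter halts after a crossing of $\epsilon$, so the probabilities $q$ have expected sum at most one.

The profile of the round is $\Phi(-u/\mu+\mu/2)-e^u\Phi(-u/\mu-\mu/2)$ [12]. Differentiating in $\mu$ shows that $h_i(u)=\int_0^\mu\phi(u/m-m/2)\,dm$. Therefore

$$\int g(l+u)h_i(u)\,du=\int_0^\mu m\,\mathbb E\,g(l+m^2/2+mZ)\,dm\ \ge\ \frac{(1-2\delta)\mu^2}{2(D+d)} .\tag{9}$$

For the inequality, restrict to the event $|Z|\le z$. On it, (6) places the argument of $g$ in $[-\epsilon,\epsilon]$, where $g$ is convex, and Jensen's inequality applies.

Combining (8), (9) and Lemmas 1 and 2(a) yields

$$(1-2\delta-2\delta B)\,\gamma\le2\delta\int gG_\epsilon+\frac d{z^2},\qquad B:=\int g(u)\frac{1+e^u}{1+e^\epsilon}\,du .\tag{10}$$

It remains to bound $B$, the integral and $d/z^2$.

With $s=\epsilon-u$, the fraction in $B$ is at most $\min(1,e^{-\epsilon}+e^{-s})$. Splitting at $s=\min(1,2\epsilon)$ gives

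$$B\le\log(1+\delta^{-2})+2\epsilon e^{-\epsilon}+e^{-1}\le\log(1+\delta^{-2})+3/e .$$

So the coefficient of $\gamma$ in (10) is at least $0.968$.

Next, by (5),

$$2\int gG_\epsilon\le2\int_0^\epsilon\frac{G_\epsilon(u)}{\epsilon-u}\Big(1+\frac{\epsilon-u}{\epsilon+u}\Big)du\le(2\log2)\,c(\epsilon).$$

The last step is Chebyshev's integral inequality: the first factor increases, while the second decreases and has mean $2\log2$.

Finally, $c(\epsilon)\ge1-e^{-\epsilon}\ge\min(1,2\epsilon)/3$ and $z>3$, so $d/z^2\le\delta^2c(\epsilon)/3$. Hence $0.968\,\gamma\le1.387\,c(\epsilon)\delta$, which proves the bound. The last claim follows because $c$ is increasing and $c(0.6)<0.68$. ∎

For larger $\epsilon$, validity is restored by lowering the level of the test by a factor $O(\log\epsilon)$. At $\epsilon=10$, a factor of $8.4$ suffices.

### B. The Sharp Constant and the Critical Noise

Fix $p>1$. Let $W$ have density $f\propto e^{-\psi}$, where $\psi(u)=|u|^p/p$. Its Fisher information is $I=\mathbb E\,\psi'(W)^2$, and we write $w$ for its upper $\delta$-quantile. Let $\mathcal C_p$ be the class arising from real-valued mechanisms $Y_i=r_i(x)+\sigma_iW_i$.

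**Theorem 2.** For fixed $p>1$ and $\epsilon>0$, as $\delta\to0$,

$$\delta^*_{\mathcal C_p}(\epsilon,\delta)\ \sim\ c(\epsilon)\,\frac{\psi''(w)}{I}\,\delta\ \sim\ c(\epsilon)\,\frac{p-1}{I}\Big(p\log\frac1\delta\Big)^{1-2/p}\delta .$$

For Gaussian mechanisms of any dimension, $\delta^*\sim c(\epsilon)\delta$.

Let $\epsilon^*\approx0.867$ solve $c(\epsilon^*)=1$. For fixed $\epsilon$ and all sufficiently small $\delta$, the theorem gives the following picture.

| Noise | Naive filter |
|---|---|
| $1<p<2$ | valid |
| $p=2$ | valid if $\epsilon<\epsilon^*$, invalid if $\epsilon>\epsilon^*$ |
| $p>2$ | invalid |

In a round with shift $m=|r_i(x)-r_i(x')|/\sigma_i$, the loss in either order has the law of $\psi(W+m)-\psi(W)$, which increases with $W$. So (1) reads

$$A(m):=\psi(w+m)-\psi(w)\le\epsilon-|l| .\tag{11}$$

Convexity gives $m\le w^{1-p}A(m)$, so admitted shifts tend to zero with $\delta$. Put $\rho:=\delta\psi''(w)/I$. The following one-round estimates are proved in Appendix A.

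**Lemma 3.** In an admitted round with $m>0$, define $v\ge w$ by $\psi(v+m)-\psi(v)=D$. Put

$$K_i=\frac{Im^2}{2},\qquad q=\Pr(W>v),\qquad\lambda=\frac{wf(v)}{vf(w)}\le1 .$$

As $\delta\to0$, uniformly over such rounds:

(i) $\int h_i=(1+o(1))K_i$ and $\int|u|h_i(u)\,du=O(m^3)$;

(ii) $h_i(D)=(1+o(1))\,2\rho\lambda K_i/D$ and $h_i(D)=o(qD)$;

(iii) for each fixed $a>0$, $\lambda=o(1)$ in rounds with $l\le-a$.

*Proof of Theorem 2.* *Upper bound.* Fix $0<a<\min(1,\epsilon/2)$ and put $d=\delta^2$. Let $\chi(u)=1$ for $u\ge-2a$ and $\chi(u)=a$ otherwise. Set $g(u)=\chi(u)\mathbf 1_{\{|u|\le\epsilon\}}/(\epsilon-u+d)$.

In an admitted round with $m>0$, let $\tau=\sqrt{mA(m)}$. Then $m=o(\tau)$ and $\tau=o(A(m))$, while $A(m)\le\epsilon-|l|\le D$. By (i), $h_i$ has mass $(1+o(1))K_i$ on $[-\tau,\tau]$. For $u$ in this interval and small $\delta$,

$$|l+u|\le\epsilon,\qquad \epsilon-l-u+d\le(1+o(1))(D+d),\qquad\chi(l+u)\ge\lambda .$$

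The last inequality holds because $\chi(l+u)=1$ if $l>-a$, and $\lambda\le a$ otherwise by (iii). Consequently,

$$\int g(l+u)h_i(u)\,du\ge(1-o(1))\frac{\lambda K_i}{D+d}.$$

Split $h_i(D)$ in the proportions $D/(D+d)$ and $d/(D+d)$, and apply the two estimates in (ii) to the respective parts. This gives

$$h_i(D)\le(2+o(1))\rho\int g(l+u)h_i(u)\,du+qd .$$

The crossing probabilities $q$ again have expected sum at most one. By Lemmas 1 and 2(a),

$$\gamma\le(2+o(1))\rho\left[\int_{-\epsilon}^{\epsilon}\frac{\chi(u)G_\epsilon(u)}{\epsilon-u}\,du+\gamma\log\Big(1+\frac{2\epsilon}d\Big)\right]+d .$$

We have $\rho\log(1/d)\to0$ and $d=o(\rho)$. Letting $\delta\to0$ and then $a\to0$ gives $\limsup\delta^*/\rho\le c(\epsilon)$, by (5). Only the conditional laws of the losses were used, so the bound also covers vector Gaussian mechanisms.

*Lower bound.* Take two databases and fix $0<a<\epsilon$. While $|l|<\epsilon-a$, the analyst requests the largest admissible shift, given by $A(m)=\epsilon-|l|$. Otherwise she quits. For fixed $\delta$ her shifts lie in a compact subset of $(0,\infty)$, so each round ends the interaction with probability bounded away from zero. Thus $T<\infty$ almost surely, and Lemma 2(b) gives $h\ge G_{\epsilon-a}$.

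Apply (4) to the indicator of $[-\epsilon,\epsilon]$. Using (i) and $h\le1$, we obtain $\mathbb E\sum_iK_i\le2\epsilon+o(1)$.

Now fix a Lipschitz function $g$ with $0\le g(u)\le\mathbf 1_{[0,\epsilon-a]}(u)/(\epsilon-u)$. By (i), $\int g(l+u)h_i(u)\,du\le K_i(g(l)+o(1))$. Hence (4) gives

$$\mathbb E\sum_iK_i\,g(L^{(i-1)})\ge\int gG_{\epsilon-a}-o(1).$$

Whenever $g(l)>0$ we have $l\ge0$, so $D=A(m)$, $v=w$ and $\lambda=1$. By (ii), every round therefore satisfies $h_i(D)\ge(2-o(1))\rho K_ig(l)$. Now (3) yields $\liminf\delta^*/\rho\ge2\int gG_{\epsilon-a}$. Let $g$ increase to its bound almost everywhere, and then let $a\to0$. By Fatou's lemma and (5), $\liminf\delta^*/\rho\ge c(\epsilon)$.

The second equivalence in the theorem follows from $w^p/p\sim\log(1/\delta)$. ∎

No bound on $P_x(L^{(T)}>\epsilon)$ could prove Theorem 1(b) or Theorem 2. To see this, let the analyst above never quit. Under a uniform prior, the database favoured by the current loss has posterior probability at least $1/2$. Each round therefore leaves $[-\epsilon,\epsilon]$ with probability at least $\delta/2$, and so $|L^{(T)}|>\epsilon$ almost surely. By symmetry,

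$$P_x(L^{(T)}>\epsilon)\ge e^\epsilon P_{x'}(L^{(T)}>\epsilon)=e^\epsilon\big(1-P_x(L^{(T)}>\epsilon)\big).$$

The loss thus exceeds $\epsilon$ in most executions. Privacy survives because the expected overshoot is tiny.

### C. Mechanisms That Defeat the Filter

Erasures cause a worse failure than $p>2$ does: $\delta^*$ does not even tend to zero with $\delta$. We now identify the cause. Let $\mathrm{Hel}(P,Q):=1-\mathbb E_Pe^{-\Lambda/2}$ be the squared Hellinger distance. For $0<a<b$, define

$$J_\delta(a,b):=\sup\left\{\frac{P(\Lambda>b)}{\mathrm{Hel}(P,Q)}:\ (P,Q)\in\mathcal C,\ P\ne Q,\ P(\Lambda>a)\le\delta\right\},$$

with $\sup\emptyset=0$. This Lindeberg-type quantity measures how much of a mechanism's information can lie in rare jumps of the loss. Call a pair *symmetric* if $\Lambda$ under $P$ and $-\Lambda$ under $Q$ have the same law.

**Theorem 3.** If $J_\delta(a,b)\to0$ as $\delta\to0$ for all $0<a<b$, then $\delta^*_{\mathcal C}(\epsilon,\delta)\to0$ for every $\epsilon>0$. For classes of symmetric pairs, the converse also holds.

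*Proof.* Let $\mathrm{Hel}_i$ be the conditional squared Hellinger distance in round $i$. The stopped process $e^{-L^{(i)}/2}$ is bounded in $L^2$, and telescoping it gives

$$\mathbb E\sum_ie^{-L^{(i-1)}/2}\,\mathrm{Hel}_i=1-\mathbb E\,e^{-L^{(T)}/2}.\tag{12}$$

Assume the condition on $J_\delta$. Fix $\eta>0$ and let $\delta\le1-e^{-\eta}$. Every pair satisfies $P(\Lambda\le u)\le e^u$, so (1) in both orders forces $|l|\le\epsilon+\eta$. By (12), $\mathbb E\sum_i\mathrm{Hel}_i\le e^{(\epsilon+\eta)/2}$.

In an admitted round, let $a$ be the least positive multiple of $\eta$ with $a\ge D$. It takes finitely many values, and $a+\eta\le D+3\eta$. The event $L_i>a$ has conditional probability at most $\delta$. So $L_i>D+3\eta$ has conditional probability at most $J_\delta(a,a+\eta)\,\mathrm{Hel}_i$. Summing over rounds gives

$$\gamma\le3\eta+P_x(L^{(T)}>\epsilon+3\eta)\le3\eta+e^{(\epsilon+\eta)/2}\max_aJ_\delta(a,a+\eta).$$

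Let $\delta\to0$ and then $\eta\to0$.

For the converse, note that $J_\delta$ is monotone in $\delta$. If the condition fails, there are $a<b$ and $\beta>0$ with $J_\delta(a,b)>\beta$ for all $\delta$. Put $\eta=(b-a)/3$ and $\epsilon=a+\eta$. Given $\delta$, choose a pair $(P,Q)$ witnessing $J_\delta(a,b)>\beta$, and repeat it on two databases while $|l|\le\eta$. By symmetry, all these rounds are admitted.

The loss is a non-trivial random walk, so it exits almost surely. Since $|L^{(T)}|>\eta$, the right side of (12) is at least $1-1/\cosh(\eta/2)$. Each round has $0<D\le b-\eta$, so $h_i(D)\ge(1-e^{-\eta})\beta\,\mathrm{Hel}(P,Q)$. By (3) and (12),

$$\gamma\ge\beta(1-e^{-\eta})\,e^{-\eta/2}\big(1-1/\cosh(\eta/2)\big),$$

which is positive and independent of $\delta$. ∎

**Corollary 1.** Let $f$ be any noise density on $\mathbb R$ with finite Fisher information, meaning that $\sqrt f$ has a weak derivative in $L^2$. For additive mechanisms with this noise and adaptive queries and scales, $\delta^*(\epsilon,\delta)\to0$ for every $\epsilon$.

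*Proof.* As the shift $m\to0$, the quotients $\zeta_m=(\sqrt{f(\cdot+m)}-\sqrt f)/m$ converge in $L^2$ to a non-zero limit. Thus $\mathrm{Hel}=m^2\|\zeta_m\|_2^2/2$ has order $m^2$. On $E_m=\{f>0,\ \Lambda>b\}$ we have $f\le m^2\zeta_m^2/(1-e^{-b/2})^2$. This first gives $\int_{E_m}f\to0$. Absolute continuity on $\{f>0\}$ then gives $\int_{E_m}\zeta_m^2\to0$, and so $\int_{E_m}f=o(m^2)$. For $|m|$ bounded away from zero, $\mathrm{Hel}$ is bounded below, and the numerator in $J_\delta$ is at most $\delta$. Hence $J_\delta(a,b)\to0$. ∎

Erasure mechanisms violate the condition, since $P(\Lambda=\infty)=\mathrm{Hel}(P,Q)$. So does Gaussian noise truncated to a fixed symmetric interval. A small shift $m$ then gives infinite loss with probability of order $|m|$, while $\mathrm{Hel}$ and $P(\Lambda>a)$ are $O(|m|)$. Truncating the noise therefore destroys the guarantee.

## V. Utility of the Naive Filter

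We compare filters on the example of [1], a repeated counting query with noise level $\sigma$. Let $\delta\le0.05$. The naive filter continues while all losses are at most $\kappa_0$, and it is $(\epsilon,\delta)$-DP by Theorem 1(a). By [1, Prop. 1], the look-ahead filter permits $y_{i+1}$ only while all losses $l^{(i-1)}$ are at most

$$\kappa=\epsilon-\frac1{\sigma^2}-\frac{\Phi^{-1}(1-\tilde\delta)+\Phi^{-1}(1-\theta)}{\sigma},\qquad\text{where }\tilde\delta+\theta(1-\tilde\delta)N\le\delta .$$

The constraint forces $\tilde\delta,\theta\le\delta$. Every choice of parameters therefore has

$$\epsilon-\kappa_0\le\tfrac12(\epsilon-\kappa).$$

The naive filter thus needs at most half the safety margin, has no horizon, and is never more than one release behind on any transcript. With the parameters simulated in [1], corresponding to $\sigma=2$, $N=48$ and $\delta=10^{-3}$, the margin falls from about $4.02$ to $1.67$.

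On two databases, the naive filter is Wald's sequential probability ratio test [15], and no filter does much better.

**Proposition 1.** Consider two databases whose counts differ by one, and suppose $\kappa_0>0$. The naive filter satisfies

$$\mathbb E\min(T,N)\ge2\sigma^2\kappa_0\tanh\frac{\kappa_0}2-(1+8\sigma^2)\,e^{\epsilon/2-N/(8\sigma^2)} .$$

Every $(\epsilon,\delta)$-DP filter based on the transcript and independent randomness satisfies

$$\mathbb E\min(T,N)\le2\sigma^2\epsilon\tanh\frac\epsilon2+2\delta\Big(N+\sigma^2\log\frac{e^2}\delta\Big).$$

The proof is in Appendix B. Some truncation is needed, because a valid filter may run for arbitrarily long with probability $\delta$ [2].

Fix $\epsilon$, and let $z/\sigma\to0$, $N/\sigma^2\to\infty$ and $\delta N/\sigma^2\to0$. Both bounds are then asymptotic to $2\sigma^2\epsilon\tanh(\epsilon/2)$, so the naive filter is asymptotically optimal. The GDP filter permits only $(1+o(1))\sigma^2\epsilon^2/(2\log(1/\delta))$ releases, which is smaller by a factor of order $\log(1/\delta)$.

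## VI. Discussion and Future Direction

For Gaussian noise, a risk of $\delta$ in each round need not be summed over rounds. Each release carries information in proportion to its risk, with a weight set by the distance to $\epsilon$, and a loss confined to $[-\epsilon,\epsilon]$ leaves room for only a bounded amount of information. The naive filter can therefore be used without look-ahead, a horizon or advance knowledge of the requests.

Theorems 1–3 hold for any number of databases, whereas Proposition 1 concerns two. With many databases, (1) must be checked for every neighbouring pair, and a pair far from the true database can cause an early halt. The look-ahead filter shares this weakness, and the GDP filter may then be preferable.

Two questions remain. For $0.6<\epsilon<\epsilon^*$ we prove Gaussian validity only for sufficiently small $\delta$, and $\epsilon=\epsilon^*$ requires a second-order analysis. It would also be useful to find the analogue of Theorem 2 for asymmetric mechanisms, especially the subsampled Gaussian mechanism.

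## Appendix A: Proof of Lemma 3

*(i)* Let $\Lambda=\psi(W+m)-\psi(W)$. Since $\mathbb Ee^{-\Lambda}=1$, for $u\neq0$ we have

$$h_i(u)=\mathbb E\big[\,|1-e^{u-\Lambda}|\ \mathbf 1\{u\text{ lies between }0\text{ and }\Lambda\}\big].$$

Thus $\int h_i=\mathbb E[\Lambda-1+e^{-\Lambda}]$ and $\int|u|h_i(u)\,du\le\mathbb E[|\Lambda|^3e^{|\Lambda|}]$. For $m\le1$ we have $|\Lambda|\le mV$, where $V=(|W|+1)^{p-1}$ has all exponential moments. Also $\Lambda/m\to\psi'(W)$. Both claims follow by dominated convergence.

*(ii)* Convexity gives $mv^{p-1}\le D\le m(v+m)^{p-1}$. As $D\le2\epsilon$ and $v\ge w\to\infty$, it follows that

$$m/v\le2\epsilon v^{-p}\to0,\qquad D=(1+o(1))\,mv^{p-1}.\tag{13}$$

On $\{W>v\}$, substitute $W=v+tv^{1-p}$. The ratio $f(W)/f(v)$ is at most $e^{-t}$ and tends to $e^{-t}$. The overshoot is

$$\Lambda-D=\int_v^W\!\!\int_0^m\psi''(u+s)\,ds\,du=(p-1)\frac{mt}{v}(1+\xi)^{p-2}$$

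for some $0\le\xi\le(t+2\epsilon)v^{-p}$. Apply dominated convergence along any sequence of admitted rounds with $\delta\to0$, using a constant multiple of $(1+t)^{p+1}e^{-t}$ as the dominating function. This gives

$$q\sim f(v)v^{1-p},\qquad h_i(D)=\mathbb E\big(1-e^{-(\Lambda-D)}\big)_+\sim(p-1)\frac{qm}{v}.$$

Likewise $\delta\sim f(w)w^{1-p}$. By (13), $h_i(D)/(qD)\sim(p-1)v^{-p}\to0$. Moreover,

$$h_i(D)\sim(p-1)\frac{f(v)}v\,\frac{m^2}{D},\qquad 2\rho K_i\sim(p-1)\frac{f(w)}w\,m^2,$$

which proves (ii).

*(iii)* The argument for (13) also gives $A(m)\sim mw^{p-1}$. If $l\le-a$, then $(v/w)^{p-1}\sim D/A(m)\ge1+a/\epsilon$. Hence $\lambda\le e^{\psi(w)-\psi(v)}\to0$. ∎

## Appendix B: Proof of Proposition 1

Let $\mu=1/\sigma$. Each round has $\int h_i=\mu^2/2$. The proof of Lemma 1 applies to any filter in the proposition, so (4) gives Wald's identity $\mathbb ET=2\sigma^2\int h$.

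For the naive filter, $|L^{(T)}|>\kappa_0$ almost surely. Lemma 2(b) and (5) give $\mathbb ET\ge2\sigma^2\kappa_0\tanh(\kappa_0/2)$. Markov's inequality, applied to $e^{-L^{(t)}/2}$ for the unstopped walk, gives $P_x(T>t)\le e^{\epsilon/2-t\mu^2/8}$. Summing over $t\ge N$ bounds $\mathbb E(T-N)_+$ and proves the first claim.

Now truncate any valid filter at $N$ releases, which preserves $(\epsilon,\delta)$-DP. For $u\ge0$, Lemma 2(a) and monotonicity of $H$ give $h(u)\le G_\epsilon(u)+\delta$. Since $e^{L^{(t)}-t\mu^2}$ is a martingale, we also have $h(u)\le P_x(L^{(T)}>u)\le e^{N\mu^2-u}$. Applying the first bound to the reversed pair and using (2) gives $h(-u)\le G_\epsilon(-u)+\delta e^{-u}$. Therefore

$$\int h\le\int G_\epsilon+\delta+\int_0^\infty\min\big(\delta,e^{N\mu^2-u}\big)\,du=\epsilon\tanh\frac\epsilon2+\delta\Big(N\mu^2+\log\frac{e^2}\delta\Big).$$

Multiplying by $2\sigma^2$ proves the second claim. ∎
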